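\documentclass[10pt,reqno]{amsart}

\usepackage{amsmath, amsfonts, amssymb, amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[A Short Proof of the Observability Inequality]
{A Short Proof of the Yang--Zhong Observability Inequality for Backward
Stochastic Heat Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the observability inequality of Yang and Zhong
for the backward stochastic heat equation on a bounded $C^2$ domain,
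observed on a product of measurable sets of positive measure. As in
their work, the filtration is Brownian, and the noise coefficient is
bounded and independent of the space variable. A weighted expectation
removes the noise. A single integration then replaces the interpolation
inequality, the density point and the telescoping series. We also prove
the spectral inequality that we use, with the non-sharp exponent $3/4$,
by classical potential theory and without Carleman estimates. The
observability constant depends on the two sets only through their
measures.
\end{abstract}

\maketitle

\section{Introduction}

An observability inequality bounds the state of an equation by partial
measurements, and it is the usual way to prove null controllability. For
the heat equation, Lebeau and Robbiano \cite{LR} treated open
observation regions, and measurable ones were reached in
\cite{PW,AE,AEWZ}. For stochastic heat equations with one control and a
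noise coefficient independent of the space variable, L\"u \cite{Lu}
treated regions that are open in space and measurable in time. Yang and
Zhong \cite[Theorem 1.1]{YZ} allowed them to be measurable in both
variables. An abstract version is given in \cite{LWYZ}, and analytic
noise coefficients on the torus are studied in \cite{LuW,LiuW}.

The proof in \cite{YZ} starts from the spectral inequality of
\cite{AEWZ}, which rests on a Carleman estimate, a three-ball inequality
up to the boundary, and propagation of smallness for analytic functions.
This is combined with a stochastic energy estimate to obtain an
interpolation inequality. The latter is applied on intervals shrinking
to a density point of the time set, and the results are summed in a
telescoping series, in the manner of \cite{Miller,PW}. Recently Wang and
Zhang \cite[Proposition 2.2]{WZ} dispensed with the density point by
choosing the intervals according to the accumulated observation time;
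see \cite{LiuW} for a stochastic version. They keep the telescoping
series.

The purpose of this paper is to prove the theorem of \cite{YZ} without
these tools. The argument has three parts.
\begin{enumerate}
\item The expectation of the solution against an exponential martingale
solves the deterministic heat equation. This is the only probabilistic
step.
\item The frequency cutoff is made to depend on the remaining
observation time. After one integration, the high frequency error is
absorbed by the left-hand side.
\item The spectral inequality follows from one Harnack-type estimate for
the logarithm of a sum of eigenfunctions along a segment. The same
estimate handles the boundary, the interior and the measurable set.
\end{enumerate}
If one quotes the spectral inequality, as \cite{YZ} does, then only the
first two parts are needed, and they take about one page. The third part
replaces the quoted result as well.

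Several ingredients are borrowed. The exponential martingale is the
classical tool for linear backward equations \cite{EPQ}, and such
changes of unknown have been used in controllability \cite{Barbu}. The
splitting of frequencies and the harmonic extension in an extra variable
come from \cite{LR,JL}. It is known that any spectral exponent below $1$
suffices, and our weight is of the kind used in \cite{Miller}. Measuring
time by the observation set appears in \cite{WZ}. Restricting an
analytic function to lines and factoring out its zeros is a standard way
to treat measurable sets; see \cite{AE}. What we add is the absorption
argument in (2) and the elementary proof in (3), in particular its
treatment of the boundary.

We now fix the setting, which is that of \cite{YZ}. Let $T>0$, and let
$D\subseteq\R^d$ be a bounded connected open set with $C^2$ boundary.
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm
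of $L^2(D)$, $\|\cdot\|_G$ for the norm of $L^2(G)$, and $|\cdot|$ for
Lebesgue measure. Let $A=\Delta$ with domain $H^2(D)\cap H^1_0(D)$. On
a probability space $(\Omega,\cF,\bP)$, let $w$ be a scalar Wiener
process and $\{\cF_t\}$ its augmented natural filtration. In particular,
$\cF_0$ is trivial. Fix a bounded adapted real process $a$, and put
$\tau=\|a\|_\infty^2$.

For $\eta\in L^2(\Omega,\cF_T,\bP;L^2(D))$, the backward equation
\begin{equation}\label{eq:backward}
\begin{cases}
dz=-Az\,dt-a(t)Z\,dt+Z\,dw(t), & t\in(0,T),\\
z(T)=\eta
\end{cases}
\end{equation}
has a unique adapted solution $(z,Z)$ such that $z$ is continuous in
$L^2(D)$ and $\E\sup_t\|z(t)\|^2+\E\int_0^T\|Z\|^2dt<\infty$; see
\cite{HP} and the references in \cite{YZ}. We prove the following.

\begin{theorem}\label{thm:obs}
In the above setting, let $E\subseteq[0,T]$ and $G\subseteq D$ be
measurable sets of positive measure. Then every solution of
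\eqref{eq:backward} satisfies
\begin{equation}\label{eq:obs}
\E\|z(0)\|^2\le C_*\left(\int_E\big(\E\|z(t)\|_G^2\big)^{1/2}dt\right)^2,
\end{equation}
where $C_*=\exp(\tau T+2C_0|E|^{-3})$ and $C_0=C_0(T,D,|G|)$.
\end{theorem}

This contains \cite[Theorem 1.1]{YZ}, where $a$ is regarded as fixed and
it is also assumed that $G\subseteq B_R(x_0)$ with
$B_{4R}(x_0)\subseteq D$. The constant depends on $E$ only through
$|E|$. This is part of the statement in \cite{YZ}, although a density
point argument does not by itself give it; see \cite[Remark 2]{AEWZ}.

The proof also gives the control estimate of \cite[Theorem 1.2]{YZ} for
the forward equation
\begin{equation}\label{eq:forward}
\begin{cases}
dy=Ay\,dt+\chi_E\chi_Gu\,dt+a(t)y\,dw(t), & t\in(0,T),\\
y(0)=y_0.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:control}
Under the assumptions of Theorem \ref{thm:obs}, for each $y_0\in L^2(D)$
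there is an adapted control $u$ such that $y(T)=0$ almost surely and
\[
\E\|u\|^2_{L^\infty(0,T;L^2(D))}\le 4C_*\|y_0\|^2.
\]
\end{theorem}

Section \ref{sec:obs} derives both theorems from a spectral inequality,
and Section \ref{sec:spectral} proves that inequality. The Appendix
contains the proof of a classical fact about holomorphic functions in
the disc.

\section{Proofs of Observability and Null Controllability}
\label{sec:obs}

Let $\{e_j\}$ be an orthonormal basis of $L^2(D)$ with
$-Ae_j=\lambda_je_j$, $\lambda_j>0$. Let $\cE_\lambda$ be the orthogonal
projection onto the span of the $e_j$ with $\lambda_j\le\lambda$, and
put $\cE_\lambda^\perp=I-\cE_\lambda$. The next lemma is proved in
Section \ref{sec:spectral}.

\begin{lemma}\label{lem:spectral}
There is $N=N(D,|G|)\ge1$ such that
\begin{equation}\label{eq:spectral}
\|\cE_\lambda\psi\|\le Ne^{N\lambda^{3/4}}\|\cE_\lambda\psi\|_G
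\quad\text{for all }\psi\in L^2(D),\ \lambda>0.
\end{equation}
\end{lemma}

To remove the noise, set
\[
\Gamma(t)=\exp\Big(\int_0^ta\,dw-\frac12\int_0^ta^2ds\Big).
\]
This is a martingale with $d\Gamma=a\Gamma\,dw$ and
$\E\Gamma(t)^2\le e^{\tau T}$. By Doob's inequality,
$\E\sup_t\Gamma(t)^2\le4e^{\tau T}$.

\begin{lemma}\label{lem:mean}
The function $v(t)=\E[\Gamma(t)z(t)]$ satisfies
\[
v(t)=e^{(T-t)A}v(T),\qquad v(0)=z(0),\qquad
\|v(t)\|_G^2\le e^{\tau T}\,\E\|z(t)\|_G^2.
\]
\end{lemma}

\begin{proof}
The coefficients $z_j=(z,e_j)$ and $Z_j=(Z,e_j)$ satisfy
$dz_j=(\lambda_jz_j-aZ_j)\,dt+Z_j\,dw$. By the product rule,
\[
d\big(e^{-\lambda_jt}\Gamma z_j\big)=e^{-\lambda_jt}\Gamma\,(Z_j+az_j)\,dw.
\]
This local martingale is dominated by the integrable variable
$\sup_t\Gamma\cdot\sup_t\|z\|$, so its expectation is constant. Thus
$(v(t),e_j)=e^{-\lambda_j(T-t)}(v(T),e_j)$, which is the first claim.
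The second holds because $\cF_0$ is trivial, and the third follows from
the Cauchy--Schwarz inequality.
\end{proof}

It remains to observe $v$. Deterministic estimates of this kind are the
main results of \cite{AEWZ,WZ}; we prove the one we need directly.

\begin{proposition}\label{prop:det}
There is $C_0=C_0(T,D,|G|)$ such that, for every $\psi\in L^2(D)$, the
function $v(t)=e^{(T-t)A}\psi$ satisfies
\begin{equation}\label{eq:det}
\|v(0)\|\le e^{C_0|E|^{-3}}\int_E\|v(t)\|_G\,dt.
\end{equation}
\end{proposition}

\begin{proof}
Let $0\le t<s\le T$ and $\lambda>0$. Apply \eqref{eq:spectral} to
$\cE_\lambda v(t)=v(t)-\cE_\lambda^\perp v(t)$, and use
$\|\cE_\lambda^\perp v(t)\|\le e^{-\lambda(s-t)}\|v(s)\|$. This gives
\begin{equation}\label{eq:split}
e^{-N\lambda^{3/4}}\|v(t)\|\le N\|v(t)\|_G+2Ne^{-\lambda(s-t)}\|v(s)\|.
\end{equation}

For $0<\sigma\le|E|$, let $t_\sigma$ be the first $t\in[0,T]$ with
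$|E\cap(t,T)|=\sigma$. Then
\begin{equation}\label{eq:clock}
t_{\sigma/2}-t_\sigma\ge\frac\sigma2,\qquad
\int_0^{|E|}\|v(t_\sigma)\|_G\,d\sigma=\int_E\|v(t)\|_G\,dt.
\end{equation}
The inequality holds because $|E\cap(t_\sigma,t_{\sigma/2})|=\sigma/2$.
For the identity, note that $t_\sigma\le t$ exactly when
$\sigma\ge|E\cap(t,T)|$. Hence $|\{\sigma:t_\sigma\le t\}|=|E\cap[0,t]|$,
so $\sigma\mapsto t_\sigma$ carries $d\sigma$ to $\chi_E\,dt$.

Put $K=\max\{T,\,16N+2\log(8N)\}$, and define the bounded function
\[
f(\sigma)=e^{-N(K/\sigma)^3}\|v(t_\sigma)\|.
\]
Take $t=t_\sigma$, $s=t_{\sigma/2}$ and $\lambda=(K/\sigma)^4$ in
\eqref{eq:split}. Since $K/\sigma\ge1$, we obtain
\begin{align*}
f(\sigma)&\le N\|v(t_\sigma)\|_G+2Ne^{(8N-K/2)(K/\sigma)^3}f(\sigma/2)\\
&\le N\|v(t_\sigma)\|_G+\tfrac14f(\sigma/2).
\end{align*}
Integrate over $(0,|E|)$. The last term contributes at most
$\frac12\int_0^{|E|}f$, so by \eqref{eq:clock},
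\[
\int_0^{|E|}f(\sigma)\,d\sigma\le2N\int_E\|v(t)\|_G\,dt.
\]
Since $\|v(t)\|\ge\|v(0)\|$, the integral of $f$ over $(|E|/2,|E|)$ is
at least $\frac12|E|e^{-8NK^3|E|^{-3}}\|v(0)\|$. As
$4N/|E|\le e^{4NT^2|E|^{-3}}$, this proves \eqref{eq:det} with
$C_0=8NK^3+4NT^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:obs}]
Apply Proposition \ref{prop:det} to the function $v$ of Lemma
\ref{lem:mean}, and square.
\end{proof}

\begin{remark}
If $G\subseteq B_R(x_0)$, $B_{4R}(x_0)\subseteq D$ and $R\le1$, then
\eqref{eq:spectral} holds with $\lambda^{1/2}$ in place of
$\lambda^{3/4}$ and $N=N(D,R,|G|)$, by \cite[Theorems 3 and 5]{AEWZ}.
This is the input used in \cite{YZ}. With it, the choices
$\lambda=(K/\sigma)^2$ and $f(\sigma)=e^{-NK/\sigma}\|v(t_\sigma)\|$ in
the same proof improve $|E|^{-3}$ to $|E|^{-1}$, with $C_0$ depending
also on $R$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:control}]
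Let $v$ range over the functions in Proposition \ref{prop:det}. By
\eqref{eq:det}, the map $\chi_E\chi_Gv\mapsto-(y_0,v(0))$ is a well
defined functional on a subspace of $L^1(0,T;L^2(D))$, of norm at most
$e^{C_0|E|^{-3}}\|y_0\|$. By the Hahn--Banach theorem, it is represented
by some $u_0\in L^\infty(0,T;L^2(D))$ with the same bound. The solution
of $Y'=AY+\chi_E\chi_Gu_0$, $Y(0)=y_0$, satisfies
\[
(Y(T),\psi)=(y_0,v(0))+\int_0^T(u_0,\chi_E\chi_Gv)\,dt=0
\]
for all $\psi$, so $Y(T)=0$. By the product rule, $y=\Gamma Y$ solves
\eqref{eq:forward} with $u=\Gamma u_0$. The estimate follows from
$\E\sup_t\Gamma^2\le4e^{\tau T}$.
\end{proof}

\begin{remark}
The boundedness of the control in \cite[Theorem 1.2]{YZ} must be
understood as boundedness in time, as in Theorem \ref{thm:control}. A
bound uniform on $\Omega$ is impossible in general. Indeed, let $a=1$
and $y_0=e_1$. If $y(T)=0$, the equation for $(y,e_1)/\Gamma$ gives
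\[
1\le e^{\lambda_1T}\|u\|_{L^\infty(0,T;L^2(D))}\int_0^Te^{t/2-w(t)}dt
\quad\text{a.s.},
\]
and the integral is below any given positive number with positive
probability.
\end{remark}

\section{An Elementary Proof of the Spectral Inequality}
\label{sec:spectral}

\subsection{Preliminaries}
Write $\delta(x)=\dist(x,\partial D)$ for $x\in D$. We use three
textbook facts about bounded $C^2$ domains; for the last two, see
\cite{Davies}.
\begin{itemize}
\item \emph{Interior balls.} There is $r\in(0,1]$ such that
$B_\rho(x'+\rho n)\subseteq D$ whenever $0<\rho\le r$,
$x'\in\partial D$, and $n$ is the inner unit normal at $x'$.
\item \emph{Hardy's inequality.} There is $C_D\ge1$ such that
$\|\phi/\delta\|\le C_D\|\nabla\phi\|$ for all $\phi\in H^1_0(D)$.
\item \emph{Comparison with the free heat kernel.} The $e_j$ are
continuous on $\overline D$, and
$\sum_je^{-\lambda_jt}e_j(x)^2\le(4\pi t)^{-d/2}$ for $t>0$.
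\end{itemize}
Below, $C\ge1$ denotes constants that depend only on $D$.

Fix $\mu\ge r^{-2}$ and $\phi=\sum_{\lambda_j\le\mu^2}c_je_j$ with
$\|\phi\|=1$. The heat kernel bound at $t=\mu^{-2}$ gives
$\sum_{\lambda_j\le\mu^2}e_j(x)^2\le\mu^d$, since $e<\sqrt{4\pi}$.
Hence the function
\[
U(x,y)=\mu^{-d/2}\sum_{\lambda_j\le\mu^2}c_je^{\sqrt{\lambda_j}\,y}e_j(x),
\]
which is harmonic in $D\times\R$, satisfies $|U(x,y)|\le e^{\mu|y|}$.
In particular,
\[
h(x):=-\log|U(x,0)|=\log\frac{\mu^{d/2}}{|\phi(x)|}\in[0,\infty].
\]
To bound $\phi$ from below on $G$, we bound an integral of $h$ from
above.

\subsection{A Harnack-type estimate on segments}

\begin{lemma}\label{lem:segment}
If $B_\rho(p)\subseteq D$, $\nu\in\R^d$ is a unit vector and
$0\le b<1$, then
\begin{equation}\label{eq:segment}
\int_0^{1/4}h(p+s\rho\nu)\,ds\le
\frac{C}{1-b}\Big(h(p+b\rho\nu)+\mu\rho+\log\frac2{1-b}\Big).
\end{equation}
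\end{lemma}

\begin{proof}
Put $F(s)=U(p+s\rho\nu,0)$ for $-1<s<1$. Poisson's formula in the ball
of $\R^{d+1}$ with center $(p,0)$ and radius $\rho$ reads
\[
F(s)=\int_{|\xi|=1}
\frac{(1-s^2)\,U\big((p,0)+\rho\xi\big)}
{(1-se^{i\theta})^{(d+1)/2}(1-se^{-i\theta})^{(d+1)/2}}\,d\xi,
\]
where $d\xi$ is normalized surface measure and
$\cos\theta=\xi\cdot(\nu,0)$. With principal branches, the right-hand
side is holomorphic for complex $|s|<1$, and
$|F(s)|\le2e^{\mu\rho}(1-|s|)^{-d-1}$.

Let $q=(1+b)/2$ and $M=2e^{\mu\rho}(1-q)^{-d-1}$. The function
$\zeta\mapsto F(q\zeta)/M$ has modulus at most $1$ on the closed unit
disc. Lemma \ref{lem:disc}, applied at the point $b/q$, gives
\[
\int_0^{1/2}\big(h(p+qs\rho\nu)+\log M\big)\,ds
\le\frac{160}{1-b/q}\big(h(p+b\rho\nu)+\log M\big).
\]
This implies \eqref{eq:segment}, because $h\ge0$, $\frac12\le q<1$,
$1-b/q\ge(1-b)/2$, and $0\le\log M\le\mu\rho+(d+2)\log\frac2{1-b}$.
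\end{proof}

\subsection{Proof of Lemma \ref{lem:spectral}}

\emph{Step 1: moving away from the boundary.} For $0<\e\le r$, let
$m(\e)=\min\{h(x):\delta(x)\ge\e\}$. We claim that
\begin{equation}\label{eq:inward}
m(\rho/2)\le C\,\frac\rho\e\Big(m(\e)+\mu\rho+\log\frac{2\rho}\e\Big),
\qquad0<\e\le\rho\le r.
\end{equation}
Let $x$ attain $m(\e)$. If $\delta(x)\ge\rho$, there is nothing to
prove. Otherwise write $x=x'+\delta(x)n$, where $x'$ is a nearest
boundary point. Apply \eqref{eq:segment} with $p=x'+\rho n$, $\nu=-n$
and $1-b=\delta(x)/\rho\ge\e/\rho$. Then $p+b\rho\nu=x$, and
$\delta\ge\rho/2$ on the segment of integration. This proves
\eqref{eq:inward}.

Put $\e_0=1/(2C_D\mu)$. Since $\|\nabla\phi\|\le\mu$, Hardy's inequality
gives $\int_{\{\delta<\e_0\}}\phi^2\le1/4$. Thus $\phi^2\ge3/(4|D|)$ at
some point with $\delta\ge\e_0$, and so
\[
m(\e_0)\le\frac d2\log\mu+C\le C\mu^{1/2}.
\]
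Now use \eqref{eq:inward} twice, first with
$(\e,\rho)=(\e_0,\mu^{-1/2})$ and then with
$(\e,\rho)=(\frac12\mu^{-1/2},r)$. Each time $\rho/\e\le C\mu^{1/2}$,
so we obtain in turn
\begin{equation}\label{eq:point}
m\big(\tfrac12\mu^{-1/2}\big)\le C\mu,\qquad m(r/2)\le C\mu^{3/2}.
\end{equation}

\emph{Step 2: the interior.} Take $b=0$ in \eqref{eq:segment} and
integrate over $\nu$. In polar coordinates, this gives
\begin{equation}\label{eq:ball}
\int_{B_{\rho/4}(p)}h\,dx\le C\rho^d\big(h(p)+\mu\big)
\quad\text{whenever }B_\rho(p)\subseteq D.
\end{equation}
Choose a compact connected set $Q\subseteq D$, depending only on $D$ and
$|G|$, that contains $\{\delta\ge r/2\}$ and satisfies
$|D\setminus Q|\le|G|/2$. Cover it by finitely many open balls with
centers in $Q$ and radius $\kappa=\dist(Q,\partial D)/17$. Let $B$ and
$B'$ be two of these balls that meet, possibly equal. For $p\in B$ we
have $B'\subseteq B_{4\kappa}(p)$ and $B_{16\kappa}(p)\subseteq D$, so
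by \eqref{eq:ball},
\[
\inf_{B'}h\le\frac1{|B'|}\int_{B'}h\,dx\le C\big(\inf_Bh+\mu\big).
\]
By \eqref{eq:point}, one of the balls has $\inf_Bh\le C\mu^{3/2}$. Since
$Q$ is connected, every ball of the cover is joined to this one by a
chain of intersecting balls. Therefore
\[
\int_Qh\,dx\le C_1\mu^{3/2},\qquad C_1=C_1(D,|G|).
\]

\emph{Step 3: the measurable set.} The set $G'=G\cap Q$ has measure at
least $|G|/2$, and $\phi^2\ge e^{-2h}$. By Jensen's inequality,
\[
\|\phi\|_G^2\ge|G'|\exp\Big(-\frac2{|G'|}\int_{G'}h\,dx\Big)
\ge\frac{|G|}2\exp\Big(-\frac{4C_1}{|G|}\,\mu^{3/2}\Big).
\]
If $\cE_\lambda\psi\ne0$, take
$\phi=\cE_\lambda\psi/\|\cE_\lambda\psi\|$ and
$\mu=\max\{\sqrt\lambda,r^{-2}\}$. Since
$\mu^{3/2}\le\lambda^{3/4}+r^{-3}$, we obtain \eqref{eq:spectral}. \qed

\appendix
\section{Harnack's Inequality in the Presence of Zeros}

The following classical estimate was used in Lemma \ref{lem:segment}.

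\begin{lemma}\label{lem:disc}
Let $\Phi$ be holomorphic near the closed unit disc, with $|\Phi|\le1$
on the disc, and let $H=-\log|\Phi|$. Then
\[
\int_0^{1/2}H(s)\,ds\le\frac{160}{1-b}\,H(b),\qquad0\le b<1.
\]
\end{lemma}

\begin{proof}
We may assume $\Phi(b)\ne0$. Divide $\Phi$ by the Blaschke factors of
its finitely many zeros $\alpha$ in the open disc, counted with
multiplicity. This gives $H=H_0+\sum_\alpha g_\alpha$, where $H_0$ is
harmonic in the open disc, $H_0\ge0$ by the maximum principle, and
\[
g_\alpha(\zeta)=\log\Big|\frac{1-\bar\alpha\zeta}{\zeta-\alpha}\Big|
=\frac12\log\Big(1+\frac{(1-|\alpha|^2)(1-|\zeta|^2)}{|\zeta-\alpha|^2}\Big).
\]
It suffices to treat each term. Harnack's inequality gives
$H_0(s)\le3H_0(0)\le6H_0(b)/(1-b)$ for $0\le s\le1/2$. For $g_\alpha$,
we have
\[
g_\alpha(b)\ge\frac{(1-|\alpha|)(1-b)}{10},\qquad
\int_0^{1/2}g_\alpha(s)\,ds\le16(1-|\alpha|).
\]
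The first bound follows from $|b-\alpha|\le2$ and $\log(1+x)\ge4x/5$ on
$[0,1/4]$. If $|\alpha|\ge3/4$, the second follows from
$|s-\alpha|\ge1/4$ and $\log(1+x)\le x$. If $|\alpha|<3/4$, it follows
from $g_\alpha(s)\le\log(2/|s-\operatorname{Re}\alpha|)$ and
$\int_{-2}^2\log(2/|s|)\,ds=4$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AE} J. Apraiz and L. Escauriaza, \emph{Null-control and
measurable sets}, ESAIM Control Optim. Calc. Var. 19 (2013), 239--254.

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang,
\emph{Observability inequalities and measurable sets}, J. Eur. Math.
Soc. 16 (2014), 2433--2475.

\bibitem{Barbu} V. Barbu, \emph{Exact controllability of stochastic
parabolic equations with multiplicative noise}, arXiv:1104.4603.

\bibitem{Davies} E. B. Davies, \emph{Heat Kernels and Spectral Theory},
Cambridge University Press, 1989.

\bibitem{EPQ} N. El Karoui, S. Peng and M. C. Quenez, \emph{Backward
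stochastic differential equations in finance}, Math. Finance 7 (1997),
1--71.

\bibitem{HP} Y. Hu and S. Peng, \emph{Adapted solution of a backward
semilinear stochastic evolution equation}, Stochastic Anal. Appl. 9
(1991), 445--459.

\bibitem{JL} D. Jerison and G. Lebeau, \emph{Nodal sets of sums of
eigenfunctions}, in Harmonic Analysis and Partial Differential
Equations, University of Chicago Press, 1999, 223--239.

\bibitem{LR} G. Lebeau and L. Robbiano, \emph{Contr\^ole exact de
l'\'equation de la chaleur}, Comm. Partial Differential Equations 20
(1995), 335--356.

\bibitem{LiuW} Y. Liu and W. Wu, \emph{Null and approximate
controllability of stochastic parabolic equations from measurable
space--time sets}, arXiv:2611.40695.

\bibitem{LWYZ} Y. Liu, W. Wu, D. Yang and J. Zhong, \emph{Observability
inequalities for the backward stochastic evolution equations and their
applications}, arXiv:2308.11121.

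\bibitem{Lu} Q. L\"u, \emph{Some results on the controllability of
forward stochastic heat equations with control on the drift}, J. Funct.
Anal. 260 (2011), 832--851.

\bibitem{LuW} Q. L\"u and Y. Wang, \emph{Null controllability of a
stochastic parabolic equation with a space-dependent analytic noise
coefficient}, arXiv:2609.28937.

\bibitem{Miller} L. Miller, \emph{A direct Lebeau--Robbiano strategy for
the observability of heat-like semigroups}, Discrete Contin. Dyn. Syst.
Ser. B 14 (2010), 1465--1485.

\bibitem{PW} K. D. Phung and G. Wang, \emph{An observability estimate
for parabolic equations from a measurable set in time and its
applications}, J. Eur. Math. Soc. 15 (2013), 681--703.

\bibitem{WZ} M. Wang and C. Zhang, \emph{Observability from measurable
sets for heat equations with bounded space-time potentials},
arXiv:2611.16811.

\bibitem{YZ} D. Yang and J. Zhong, \emph{Observability inequality of
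backward stochastic heat equations for measurable sets and its
applications}, SIAM J. Control Optim. 54 (2016), 1157--1175;
arXiv:1604.03672.

\end{thebibliography}

\end{document}
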